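\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the canonical rank of tensors with displacement structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Townsend used Zolotarev numbers to bound the tensor-train and Tucker ranks of solutions to $d$-dimensional Sylvester equations, and left the canonical polyadic (CP) format open. We show that the same numbers control the CP rank when the coefficient matrices are normal and their spectra lie in compact convex sets whose Minkowski sum omits the origin. If the degree-$k$ Zolotarev number of every flattening is at most $\epsilon\le 1/2$, then a right-hand side of CP rank $\nu$ gives a solution within relative Frobenius distance $\epsilon$ of a tensor of CP rank at most $C\theta k\nu$. Here $C$ is an absolute constant, $\theta\le d$ always, and $\theta\le 2$ when $\epsilon\le 1/k$. For $\nu=1$, every choice of such sets, and all sufficiently small $\epsilon$, this is the worst-case rank up to an absolute constant. Without convexity, we bound the rank by $\mathcal{O}(\nu d^2\kappa^2\log(1/\epsilon))$ for every nonsingular equation with normal coefficients and condition number $\kappa$, and the exponent of $\kappa$ is optimal.
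\end{abstract}

\section{Introduction}\label{sec:intro}
Separable differential equations on tensor-product grids, as well as Hilbert and Cauchy tensors, lead to the multidimensional Sylvester equation
\begin{equation}\label{eq:sylv}
\LL(\X):=\X\times_1A^{(1)}+\cdots+\X\times_dA^{(d)}=\G,\qquad A^{(j)}\in\C^{n_j\times n_j},\quad d\ge2 .
\end{equation}
A tensor that satisfies~\eqref{eq:sylv} with $\G$ of low rank is said to have displacement structure. We ask how many rank-1 terms a tensor $\tilde\X$ needs in order that
\begin{equation}\label{eq:acc}
\|\X-\tilde\X\|_F\le\epsilon\|\X\|_F .
\end{equation}

For $d=2$ and normal coefficients, the answer is governed by Zolotarev numbers~\cite{BT}. Shi and Townsend~\cite[Thm.~4.3]{ST} applied the matrix theory to each unfolding of $\X$. They achieve~\eqref{eq:acc} by a tensor train with at most
\begin{equation}\label{eq:ST}
\sum_{j=1}^d k_{j-1}k_j\,\nu_{j-1}\nu_j\,n_j
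\end{equation}
entries. Here $\nu_j$ is the rank of the $j$th unfolding of $\G$, $k_j$ is a degree at which the Zolotarev number of the $j$th unfolded equation is at most $\epsilon/\sqrt d$, and $k_0=k_d=\nu_0=\nu_d=1$. They prove a similar bound in the Tucker format, but report having no nontrivial bound in the CP format without further assumptions~\cite[Sec.~4.4]{ST}. Indeed, flattenings bound the CP rank poorly: if $\G$ has rank 1 and every $k_j$ equals $k$, then expanding the train gives $k^{d-1}$ terms.

We obtain CP bounds that are linear in $\log(1/\epsilon)$, for $0<\epsilon\le1/2$. There are three results, all for normal coefficient matrices.
\begin{itemize}[leftmargin=*]
\item \textbf{Convex spectral sets:} Suppose the spectra lie in compact convex sets whose sum omits $0$. Let $k$ be the largest Zolotarev degree over all flattenings or, if smaller, the sum of the degrees over the $d-1$ unfoldings. Then~\eqref{eq:acc} holds with
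\[
\rank(\tilde\X)\le C\theta k\,\rank(\G),\qquad \theta=\min\Bigl\{d,\ 1+\frac{\log k}{\log(1/\epsilon)}\Bigr\},
\]
where $C$ is absolute (see Theorem~\ref{thm:main}). If $\G$ is a tensor train, then $\tilde\X$ is a sum of trains, and $k_{j-1}k_j$ in~\eqref{eq:ST} is replaced by $C\theta k$.

\item \textbf{Arbitrary spectra:} If $\LL$ is merely nonsingular, with condition number $\kappa$, then CP rank $\mathcal O(d^2\kappa^2\log(1/\epsilon))\rank(\G)$ suffices (see Theorem~\ref{thm:general}). This assumes nothing beyond the hypotheses of~\cite[Thm.~4.3]{ST}.

\item \textbf{Lower bounds:} For fixed spectral sets and all sufficiently small $\epsilon$, some equation with $\rank(\G)=1$ requires CP rank at least $k/2$ (see Theorem~\ref{thm:lower}). In that regime the first bound is sharp up to an absolute constant for every choice of convex sets. The factor $\kappa^2$ in the second bound is also necessary.
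\end{itemize}

The closest earlier CP bounds come from approximating $1/z$ by a sum of exponentials on the spectrum of $\LL$. Grasedyck~\cite{Gra} treats spectra in a half-plane, with a number of terms that is quadratic in $\log(1/\epsilon)$ and grows with the imaginary extent of the spectrum. For positive definite problems, exponential sums converge geometrically and depend only logarithmically on the condition number~\cite{BH,BMon,KT}; see also~\cite{DDGS}. We claim no new order of growth in that case. Our contribution is a bound of the optimal order for all convex sets. A single exponential sum cannot deliver it: in section~\ref{sec:cd}, any such sum that is accurate on the sum of the spectral sets is longer by an arbitrarily large factor.

The Zolotarev approach has recently been used to bound tensor-train ranks of inverses~\cite{XTZ} and to build a tensor-train solver with rank bounds independent of $d$~\cite{Shi}. Those bounds concern unfoldings. For two variables on real sets with disjoint convex hulls, Moussa~\cite{Mou} proved that the best relative error in separating $1/(x-y)$ is exactly a Zolotarev number. Our results are a counterpart, up to constants, for $d$ complex variables.

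\subsection{Notation}
We write $\X\times_jA$ for the result of applying $A$ to all mode-$j$ fibers of $\X$, and $\Lambda(A)$ for the spectrum of $A$. The CP rank over $\C$ is $\rank(\X)$, and $\rank_\epsilon(\X)$ is the least CP rank of a tensor $\tilde\X$ satisfying~\eqref{eq:acc}. The letter $C$ denotes an absolute constant that may change between occurrences. We put $[j]=\{1,\dots,j\}$ and $\lambda=\log(1/\epsilon)$.

Nonempty compact sets $K_1,\dots,K_d\subset\C$ are called \emph{separated} if their Minkowski sum $\Omega=K_1+\cdots+K_d$ does not contain $0$. In that case we set
\[
\delta=\min_{z\in\Omega}|z|,\qquad \Delta=\max_{z\in\Omega}|z|,\qquad \kappa=\Delta/\delta .
\]
For normal matrices and $K_j=\Lambda(A^{(j)})$, this is equivalent both to the nonsingularity of $\LL$ and to the Minkowski sum separation of~\cite{ST}, and $\kappa$ is the condition number of $\LL$. A \emph{split} is a nonempty proper subset $S\subset[d]$, with complement $S^c$. The flattening along $S$ is associated with the disjoint sets
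\[
E_S=\sum_{j\in S}K_j,\qquad F_S=-\sum_{j\in S^c}K_j .
\]

\subsection{Summary of paper}
Section~\ref{sec:prelim} reduces the question to a scalar approximation problem and collects lower bounds on Zolotarev numbers. Convex sets are treated in section~\ref{sec:convex}, arbitrary spectra in section~\ref{sec:general}, and optimality in section~\ref{sec:lower}. Section~\ref{sec:examples} applies the bounds to two differential equations.

\section{Separated approximations and Zolotarev numbers}\label{sec:prelim}

\subsection{Separation rank}
A function $p$ on $K_1\times\cdots\times K_d$ has \emph{separation rank} at most $R$ if
\begin{equation}\label{eq:sep}
p(z_1,\dots,z_d)=\sum_{l=1}^R u_{l1}(z_1)\cdots u_{ld}(z_d)
\end{equation}
for bounded functions $u_{lj}$, which need not be continuous. For separated sets, let $R_\epsilon$ be the least separation rank of a function $p$ such that
\[
|1-zp|\le\epsilon\quad\text{on }K_1\times\cdots\times K_d,\qquad z=z_1+\cdots+z_d .
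\]

\begin{lemma}\label{lem:transfer}
Let $\X$ satisfy~\eqref{eq:sylv}, where each $A^{(j)}$ is normal, $\Lambda(A^{(j)})\subseteq K_j$, and the $K_j$ are separated. Then there are matrices $U_{lj}$, independent of $\G$, such that
\begin{equation}\label{eq:Xtilde}
\tilde\X=\sum_{l=1}^{R_\epsilon}\G\times_1U_{l1}\cdots\times_dU_{ld}
\end{equation}
satisfies~\eqref{eq:acc}. In particular, $\rank_\epsilon(\X)\le R_\epsilon\rank(\G)$, and $\tilde\X$ is a sum of $R_\epsilon$ tensor trains of ranks at most $(\nu_0,\dots,\nu_d)$.
\end{lemma}
\begin{proof}
Take $U_{lj}=u_{lj}(A^{(j)})$. A unitary change of basis in each mode makes the $A^{(j)}$ diagonal and preserves the Frobenius norm. Each entry of $\X-\tilde\X$ is then the corresponding entry of $\X$ times a value of $1-zp$. Mode products increase neither CP ranks nor tensor-train ranks.
\end{proof}

We also use the finite difference device of Beylkin and Mohlenkamp~\cite{BMoh}, in the following form.

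\begin{lemma}\label{lem:poly}
Let $W=f_1(z_1)+\cdots+f_d(z_d)$ with each $f_j$ bounded, and let $a_0,\dots,a_{q-1}$ be bounded functions of a single variable $z_{j_0}$. Then $\sum_{l<q}a_lW^l$ is a uniform limit of functions of separation rank at most $q$.
\end{lemma}
\begin{proof}
Replace $W$ by $(e^{hW}-1)/h$, which tends to $W$ uniformly as $h\to0$. The result has the form $\sum_{l<q}b_l(z_{j_0})e^{lhW}$, and each term is a product of univariate functions.
\end{proof}

\subsection{Zolotarev numbers}
For nonempty disjoint compact sets $E,F\subset\C$, the Zolotarev number is
\[
Z_k(E,F)=\inf_f\frac{\sup_E|f|}{\inf_F|f|},
\]
where $f$ ranges over nonzero rational functions with numerator and denominator of degree at most $k$. It is nonincreasing in $k$, monotone in the sets, and invariant under maps $\zeta\mapsto a\zeta+b$ with $a\neq0$. Squaring $f$ shows that $Z_{2k}\le Z_k^2$. For separated sets, $0<\epsilon<1$, and a split $S$, we define
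\[
k_S=\min\{k\ge1:\ Z_k(E_S,F_S)\le\epsilon\},
\]
which is finite by Runge's theorem.

To compare a construction with $k_S$, we need lower bounds on $k_S$. The ones below are of a classical kind, going back to Gonchar's capacity bound~\cite{Gon} and the length--area method~\cite{Ahl}.

\begin{lemma}\label{lem:zol}
Suppose that $Z_k(E,F)\le\epsilon<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $b\ge1$ and every circle $|\zeta|=\rho$ with $1\le\rho\le b$ meets both $E$ and $F$, then $\lambda\log b\le\pi^2k$.
\item Let $g(y)$ be the distance between the intersections of $E$ and $F$ with the line $\im\zeta=y$, with $g(y)=\infty$ if either is empty. Then $\lambda\int_{\mathbb R}dy/g(y)\le2\pi k$.
\item If $E$ and $F$ contain line segments of length $b\in(0,1]$ that start at $1$ and $0$, respectively, then $\epsilon\ge(b/28)^{2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
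For (a) and (b), we may increase $\epsilon$ slightly and pass to the limit afterwards. We can thus assume that some $f$ of degree at most $k$ has $|f|\le\epsilon$ on $E$ and $|f|\ge1$ on $F$. Let $\psi=|f'/f|$ where $\epsilon<|f|<1$, and $\psi=0$ elsewhere. Since $f$ takes each value at most $k$ times,
\begin{equation}\label{eq:area}
\int_\C\psi^2\,dA\le k\int_{\epsilon<|\zeta|<1}|\zeta|^{-2}\,dA=2\pi k\lambda .
\end{equation}
Along any arc from $E$ to $F$ we have $\int\psi\,ds\ge\lambda$. A circle in (a) consists of two such arcs, so on it $\int\psi^2ds\ge2\lambda^2/(\pi\rho)$ by Cauchy--Schwarz. Likewise, $\int\psi^2ds\ge\lambda^2/g(y)$ on a line in (b). Integrate in $\rho$ or $y$ and compare with~\eqref{eq:area}.

For (c), call the segments $I$ and $J$. For $a\in\C$, let $m_I=\max_{\zeta\in I}|\zeta-a|$ and let $V_I$ be the mean of $\log|\zeta-a|$ for the arcsine distribution on $I$. Then $m_I/4\le e^{V_I}\le m_I$. Indeed, for the segment $[-1,1]$ and $a=(v+v^{-1})/2$ with $|v|\ge1$, one has $e^{V_I}=|v|/2$ and $m_I\le2|v|$. Since $m_I,m_J\ge b/2$ and $|m_I-m_J|\le3$, we get
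\[
|V_I-V_J|\le\log\bigl(4(1+6/b)\bigr)\le\log(28/b).
\]
Summing over the at most $2k$ linear factors of any admissible $f$ gives $\sup_I|f|/\inf_J|f|\ge(b/28)^{2k}$.
\end{proof}

\section{Compressibility in the CP format for convex spectral sets}\label{sec:convex}
Throughout this section $K_1,\dots,K_d$ are separated and convex, and $0<\epsilon\le1/2$. We discretize $1/z=\int e^{-tz}dt$ by Gauss rules on dyadic panels, as is done for the heat kernel in~\cite{GL}. Rotating the ray of integration to suit $z$ is familiar from fast multipole methods~\cite{HR}. The difficulty here is that a choice based on $z=z_1+\cdots+z_d$ is not separable. We show that a good direction can be chosen at each scale by looking at just one of the variables.

\subsection{Measuring cancellation}\label{sec:norm}
Let $z^*=z_1^*+\cdots+z_d^*$, with $z_j^*\in K_j$, be the point of $\Omega$ nearest to $0$. By convexity, $\re(z/z^*)\ge1$ on $\Omega$. Varying one $z_j$ at a time, we see that
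\[
H_j=(K_j-z_j^*)/z^*
\]
is a compact convex subset of the closed right half-plane that contains $0$. This change of variables affects neither $R_\epsilon$ nor the Zolotarev numbers. For the rest of sections~\ref{sec:norm}--\ref{sec:compare} we therefore work with $w\in H_1\times\cdots\times H_d$ and
\[
z=1+\sum_{j=1}^dw_j=1+x+iy,\qquad E_S=1+\sum_{j\in S}H_j,\qquad F_S=-\sum_{j\in S^c}H_j .
\]

The real parts of the $w_j$ cannot cancel, but the imaginary parts can. For $S\subseteq[d]$, let
\[
P_S=\sum_{j\in S}\max(\im w_j,0),\qquad Q_S=\sum_{j\in S}\max(-\im w_j,0).
\]
Write $P=P_{[d]}$ and $Q=Q_{[d]}$, so that $y=P-Q$. The cancellation available at scale $s>0$ is
\[
c(s)=\max\{\min(P,Q):\ w\in H_1\times\cdots\times H_d,\ x\le s\}.
\]
Since $w/2$ is admissible whenever $w$ is, $c(s)\le c(2s)\le2c(s)$.

Let $\rho_j=\max_{H_j}|w_j|$, choose $j_0$ with $\rho_{j_0}$ largest, and put $D=\sum_{j\ne j_0}\rho_j$. We shall use the decomposition
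\begin{equation}\label{eq:aW}
z=a+W,\qquad a=1+w_{j_0},\qquad W=\sum_{j\ne j_0}w_j,\qquad |a|\ge1,\quad|W|\le D .
\end{equation}
The index $j_0$ contributes to at most one of $P$ and $Q$, so $c(s)\le D$. Let $M$ be the least nonnegative integer with $2^M\ge D$, and define
\[
h_m=2^{m+1}+16\,c(2^{m+1}),\qquad N_m=2^{-m}h_m,\qquad \NN=\sum_{m=0}^MN_m .
\]
The sequence $h_m$ is increasing, the sequence $N_m\ge2$ is nonincreasing, and $N_M\le18$.

\begin{lemma}\label{lem:sign}
For each $m\ge0$ there is a sign $\sigma_m(w)\in\{-1,1\}$, depending on at most one coordinate of $w$, such that $\tau_m=2^{-m}(1-i\sigma_m/N_m)$ satisfies
\[
\re(\tau_mz)\ge\frac{1+|w_1|+\cdots+|w_d|}{h_m}-\frac12\qquad\text{for all }w .
\]
Moreover, $\re(\tau_0z)\ge1/2$.
\end{lemma}
\begin{proof}
Let $s=2^m$ and $\gamma=c(2s)$. Write $P_S^*$ and $Q_S^*$ for the maxima of $P_S$ and $Q_S$ subject to $x\le s$. Both are subadditive in $S$. Combining the $S$-coordinates of one maximizer with the $S^c$-coordinates of another gives a point with $x\le2s$. Hence
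\begin{equation}\label{eq:glue}
\min(P_S^*,Q_{S^c}^*)\le\gamma\qquad\text{for all }S\subseteq[d].
\end{equation}

We first find a sign with $\sigma_my\ge-3\gamma$ whenever $x\le s$. If $Q_{[d]}^*\le3\gamma$, take $\sigma_m=1$. Otherwise, if $P_{[d]}^*\le3\gamma$, take $\sigma_m=-1$. Suppose both exceed $3\gamma$, and let $j$ be the first index with $P_{[j]}^*>\gamma$. Using~\eqref{eq:glue} and subadditivity in turn, we obtain
\[
Q_{[j]^c}^*\le\gamma,\qquad Q_{[j]}^*>\gamma,\qquad P_{[j]^c}^*\le\gamma .
\]
Since also $P_{[j-1]}^*\le\gamma$, it follows that $P_{\{j\}}^*>\gamma$. The same three steps now give
\[
Q_{\{j\}^c}^*\le\gamma,\qquad Q_{\{j\}}^*>\gamma,\qquad P_{\{j\}^c}^*\le\gamma .
\]
Take $\sigma_m=1$ if $\im w_j\ge0$ and $\sigma_m=-1$ otherwise. Then $\sigma_my\ge-\gamma$ when $x\le s$.

In all cases, $x\le s$ implies $P+Q=|y|+2\min(P,Q)\le\sigma_my+8\gamma$. If $x>s$, we apply this to $(s/x)w$, which has the same sign $\sigma_m$. Thus, for every $w$,
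\[
\sigma_my\ge P+Q-8\gamma(1+x/s).
\]
Since $8\gamma/h_m\le1/2$, we conclude that
\[
\re(\tau_mz)=\frac{1+x}{s}+\frac{\sigma_my}{h_m}\ge\frac1s+\frac{x}{2s}+\frac{P+Q}{h_m}-\frac12 .
\]
The first claim follows from $h_m\ge2s$ and $x+P+Q\ge\sum_j|w_j|$. The second follows by taking $s=1$.
\end{proof}

\subsection{A separable path of integration}
Joining the directions of Lemma~\ref{lem:sign} by straight segments gives a bound in terms of the geometry of the sets.

\begin{theorem}\label{thm:geom}
For separated convex sets and $0<\epsilon\le1/2$,
\[
R_\epsilon\le C\,\NN\min\{\log(N_0/\epsilon),\ d\log(1/\epsilon)\}.
\]
\end{theorem}
\begin{proof}
Let $T=2\log(11/\epsilon)$, so that $6\le T\le9\lambda$. Put $t_m=T\tau_m$ and define the integrals along segments
\[
I_M=\int_0^{t_M}e^{-tz}dt,\qquad I_m=\int_{t_{m+1}}^{t_m}e^{-tz}dt\quad(0\le m<M).
\]

\emph{Truncation.} For $0\le m<M$, let $\chi_m$ be the indicator of $\max_j|w_j|\le h_{m+1}$. It is a product of univariate functions. As $h_m$ increases, for each $w$ there is $m_*\in\{0,\dots,M\}$ such that $\chi_m=1$ exactly when $m_*\le m<M$. Either $m_*=0$ or $\max_j|w_j|>h_{m_*}$. In both cases Lemma~\ref{lem:sign} gives $\re(\tau_{m_*}z)\ge1/2$. Therefore
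\begin{equation}\label{eq:e1}
\Bigl|1-z\Bigl(I_M+\sum_{m<M}\chi_mI_m\Bigr)\Bigr|=|e^{-t_{m_*}z}|\le e^{-T/2}.
\end{equation}

\emph{The segments with $m<M$.} Put $B=2N_{m+1}\ge4$ and $\xi=\xi_m=2^{-m}T|z|$. The real part of $2^m(\tau_m-\tau_{m+1})$ is $1/2$ and its imaginary part has modulus at most $3/4$. Hence $|(t_m-t_{m+1})z|\le\xi$. By Lemma~\ref{lem:sign},
\[
\re(tz)\ge T|z|/h_{m+1}-T/2=\xi/B-T/2
\]
at both endpoints, and by linearity on the whole segment. This holds even when $\sigma_m\ne\sigma_{m+1}$. If the segment is parametrized by $[0,1]$, the $l$th derivative of $e^{-tz}$ is therefore bounded by $\xi^le^{T/2-\xi/B}$.

Let $\tilde I_m$ be the Gauss--Legendre approximation to $I_m$ with
\[
q=q_m=\bigl\lceil4B\min\{T+\log(3B^2),\ dT\}\bigr\rceil
\]
nodes. The error of this rule on $[0,1]$ is at most twice the uniform distance from the integrand to any polynomial of degree less than $2q$. Using the zero polynomial, the Taylor polynomial at $1/2$, and $(2q)!\ge(2q/e)^{2q}$, we find
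\[
|z(I_m-\tilde I_m)|\le2\xi e^{T/2}\phi,\qquad \phi=e^{-\xi/B}\min\Bigl\{1,\Bigl(\frac{e\xi}{4q}\Bigr)^{2q}\Bigr\}.
\]

We claim that $(1+\xi^2)\phi\le e^{-T}$ whenever $\chi_m=1$. If $\xi\le q/2$, then
\[
(1+\xi^2)\phi\le(1+q^2/4)(e/8)^{2q}\le2^q8^{-q}\le e^{-T}.
\]
Suppose instead that $\xi>q/2$. From $\chi_m=1$ we have $|z|\le2dh_{m+1}$, that is, $\xi\le2dBT$. So $q<4dBT$, and the definition of $q$ forces $q\ge4B(T+\log(3B^2))$. Since $(1+\xi^2)e^{-\xi/(2B)}\le1+16e^{-2}B^2\le3B^2$, we get
\[
(1+\xi^2)\phi\le3B^2e^{-q/(4B)}\le e^{-T},
\]
which proves the claim. The $\xi_m$ form a geometric sequence with ratio $1/2$, so
\begin{equation}\label{eq:e2}
\sum_{m<M}\chi_m|z(I_m-\tilde I_m)|\le2e^{-T/2}\sum_m\min(\xi_m,\xi_m^{-1})\le8e^{-T/2}.
\end{equation}

The pair $(\sigma_m,\sigma_{m+1})$ takes at most four values, each on a product set. On each such set the nodes and weights are constant, and $e^{-tz}=e^{-t}\prod_je^{-tw_j}$. Thus $\chi_m\tilde I_m$ has separation rank at most $4q_m$.

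\emph{The segment from $0$ to $t_M$.} Write $z=a+W$ as in~\eqref{eq:aW}, put $q_M=\lceil11T\rceil$, and let
\[
\tilde I_M=\sum_{l<q_M}\frac{(-W)^l}{l!}\int_0^{t_M}t^le^{-ta}\,dt .
\]
For $t=ut_M$ with $0\le u\le1$ we have $|tW|\le2T$. The omitted part of the series for $e^{-tW}$ is thus at most $e^{-q_M}e^{2eT}\le e^{6T-q_M}$ in modulus. With $v=T|z|/h_M$, Lemma~\ref{lem:sign} gives $|e^{-ta}|=|e^{-tz}e^{tW}|\le e^{3T-uv}$. Also $|zt_M|\le2N_Mv\le36v$. Hence
\begin{equation}\label{eq:e3}
|z(I_M-\tilde I_M)|\le36\,e^{9T-q_M}\int_0^1ve^{-uv}du\le36e^{-2T}\le e^{-T/2}.
\end{equation}
For each value of $\sigma_M$, the function $\tilde I_M$ has the form in Lemma~\ref{lem:poly}. It is therefore a uniform limit of functions of separation rank at most $2q_M$.

The errors~\eqref{eq:e1}--\eqref{eq:e3} add up to $10e^{-T/2}=10\epsilon/11$. As $z$ is bounded, the remaining $\epsilon/11$ covers the uniform limit. We obtain $R_\epsilon\le2q_M+4\sum_{m<M}q_m$, and the theorem follows from $T\le9\lambda$ and $2\le N_m\le N_0$.
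\end{proof}

\subsection{Comparison with Zolotarev numbers}\label{sec:compare}
We now show that cancellation, which makes the quadrature expensive, also forces a large Zolotarev degree. Define
\begin{equation}\label{eq:k}
k=\min\Bigl\{\max_Sk_S,\ \sum_{j=1}^{d-1}k_{[j]}\Bigr\},\qquad \theta=\min\Bigl\{d,\ 1+\frac{\log k}{\log(1/\epsilon)}\Bigr\},
\end{equation}
where the maximum is over all splits. Note that $k\ge k_{[j]}$ for $1\le j<d$.

\begin{lemma}\label{lem:compare}
If $D\le1/2$, then $R_\epsilon\le18k$. If $D>1/2$, then $\NN\lambda\le Ck$.
\end{lemma}
\begin{proof}
If $D=0$, then $1/z$ depends on one variable and $R_\epsilon=1$. Assume $D>0$.

\emph{A balanced split.} For any $S$, the set $\sum_{j\in S}H_j$ contains a point of modulus at least $\frac13\sum_{j\in S}\rho_j$. To see this, choose $w_j\in H_j$ of modulus $\rho_j$. Either the first or the fourth closed quadrant holds at least half of their total modulus. Add those points, replace the others by $0$, and project onto the bisector of the quadrant. This loses a factor of at most $2\sqrt2<3$.

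Let $j$ be the first index with $\rho_1+\cdots+\rho_j\ge D/2$. This sum is less than $D/2+\rho_{j_0}$, so $\rho_{j+1}+\cdots+\rho_d>D/2$. By convexity, $E_{[j]}$ and $F_{[j]}$ contain segments of length $D/6$ starting at $1$ and $0$. Also $Z_k(E_{[j]},F_{[j]})\le\epsilon$.

\emph{The case $D\le1/2$.} Lemma~\ref{lem:zol}(c) gives $\epsilon\ge(D/168)^{2k}>D^{18k}$. With $a$ and $W$ as in~\eqref{eq:aW}, the function $p=\sum_{l<18k}(-W)^la^{-l-1}$ satisfies $|1-zp|=|W/a|^{18k}\le D^{18k}$. Lemma~\ref{lem:poly} finishes this case.

\emph{The number of scales.} From now on $D>1/2$. Lemma~\ref{lem:zol}(c) with $b=1/12$ gives $\lambda\le12k$. If $D\ge6$, both segments meet every circle $|\zeta|=\rho$ with $1\le\rho\le D/6$, because $|1+w|\ge|w|$ for $\re w\ge0$. Lemma~\ref{lem:zol}(a) then gives $\lambda\log(D/6)\le\pi^2k$. Since $M\le\log_2(2D)$, in either case
\begin{equation}\label{eq:scales}
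(M+1)\lambda\le Ck .
\end{equation}

\emph{The total cancellation.} For a split $S$, let $g_S$ be the function in Lemma~\ref{lem:zol}(b) for $(E_S,F_S)$, and let $\ell_S(s)$ be the measure of $\{y:g_S(y)\le1+s\}$. Put $\ell_\emptyset=\ell_{[d]}=0$. For any $g>0$, the sum of $2^{-m}$ over those $m\ge0$ with $g\le1+2^{m+1}$ is at most $6/g$. Hence, for every split,
\begin{equation}\label{eq:ell}
\sum_{m\ge0}2^{-m}\ell_S(2^{m+1})\le6\int_{\mathbb R}\frac{dy}{g_S(y)}\le\frac{12\pi k_S}{\lambda}.
\end{equation}

Fix $s$ with $c(s)>0$ and a point $w$ that attains $c(s)$. Let $U$ be the sum of the $w_j$ with $j\in S$ and $\im w_j>0$. Let $V$ be the sum of those with $j\in S^c$ and $\im w_j<0$. The segments $[1,1+U]\subseteq E_S$ and $[0,-V]\subseteq F_S$ both reach every height between $0$ and $\min(P_S,Q_{S^c})$. Their horizontal distance there is at most $1+\re U+\re V\le1+s$. The same argument works below the real axis, so
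\begin{equation}\label{eq:ell2}
\ell_S(s)\ge\max\bigl\{\min(P_S,Q_{S^c}),\ \min(Q_S,P_{S^c})\bigr\}.
\end{equation}

First choose $S$ uniformly among the subsets of $[d]$. The events $P_S\ge P/2$ and $Q_{S^c}\ge Q/2$ each have probability at least $1/2$. They are independent, since they involve disjoint sets of indices. Thus the mean of $\ell_S(s)$ is at least $c(s)/8$.

Next let $j$ be the first index with $\max(P_{[j]},Q_{[j]})\ge c(s)/2$. Only one of the two sums increases at step $j$. The other is still below $c(s)/2$, and its remaining terms add up to more than $c(s)/2$. So $j<d$, and~\eqref{eq:ell2} gives $\sum_{j'<d}\ell_{[j']}(s)\ge c(s)/2$.

Both conclusions are trivial if $c(s)=0$, so they hold for all $s$. Averaging~\eqref{eq:ell} over $S$, or summing it over the splits $[j]$, yields
\[
\lambda\sum_{m\ge0}2^{-m}c(2^{m+1})\le96\pi k .
\]
Together with~\eqref{eq:scales}, this proves $\NN\lambda\le Ck$.
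\end{proof}

\subsection{The rank bound}
Combining the last two results gives the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K_1,\dots,K_d$ be compact convex sets with $0\notin K_1+\cdots+K_d$, let $0<\epsilon\le1/2$, and define $k$ and $\theta$ by~\eqref{eq:k}. Then $R_\epsilon\le C\theta k$. Consequently, if $\X$ satisfies~\eqref{eq:sylv} with normal matrices $A^{(j)}$ and $\Lambda(A^{(j)})\subseteq K_j$, then
\[
\rank_\epsilon(\X)\le C\theta k\,\rank(\G).
\]
Moreover,~\eqref{eq:acc} is achieved by a sum of tensor trains with at most $C\theta k\sum_{j=1}^d\nu_{j-1}\nu_jn_j$ entries in total.
\end{theorem}
\begin{proof}
If $D\le1/2$, use Lemma~\ref{lem:compare}. Otherwise that lemma gives $N_0\le\NN\le Ck/\lambda$, so $\log(N_0/\epsilon)\le C(\lambda+\log k)$. Theorem~\ref{thm:geom} now gives $R_\epsilon\le C\NN\lambda\theta\le C\theta k$. The rest is Lemma~\ref{lem:transfer}.
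\end{proof}

If the enclosing sets in~\cite[Thm.~4.3]{ST} are convex, we may take $K_j$ to be the convex hull of $\Lambda(A^{(j)})$. Then $k\le k_1+\cdots+k_{d-1}$, with the $k_j$ of~\eqref{eq:ST}. For $d=3$ and $\rank(\G)=1$, the CP rank $k_1k_2$ that follows from the tensor train improves to $C(k_1+k_2)$. If one convex set is used for all the spectra, then $k_S$ depends only on $|S|$ and $k=\max_jk_{[j]}$.

We have not optimized $C$, and we do not know whether $\theta$ can be removed for large $d$ when $\epsilon>1/k$. The theorem concerns rank only, since Lemma~\ref{lem:poly} may produce large terms that cancel. In the two cases worked out in~\cite{ST}, Theorem~\ref{thm:geom} gives bounds that do not involve $d$.

\subsubsection*{Intervals}
If $K_j=[a,b]$ with $0<a<b$, then $c\equiv0$ and $D\le b/a$. Hence $R_\epsilon\le C\log(2b/a)\log(1/\epsilon)$. For the three-dimensional Hilbert and Poisson tensors of~\cite{ST}, the storage is $\mathcal O(n\log n\log(1/\epsilon))$, in line with the theory of exponential sums.

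\subsubsection*{Disks}
If $K_j=\{|\zeta-z_0|\le\eta\}$ with $0<\eta<z_0$, put $b=\eta/(z_0-\eta)$. Then $(\im w_j)^2\le(2b/d)\re w_j$ on $H_j$, so $c(s)\le\sqrt{bs/2}$ by Cauchy--Schwarz. Since $D\le2b$, we obtain $R_\epsilon\le C(1+\sqrt b)\log((2+b)/\epsilon)$.

\subsection{Nonnormal coefficient matrices}
Although our factors $u_{lj}$ may be discontinuous, normality can be traded for an assumption on numerical ranges and a smaller tolerance.

\begin{corollary}
Let $\X$ satisfy~\eqref{eq:sylv}, where the numerical range of $A^{(j)}$ lies in $K_j$ and the $K_j$ are separated and convex. Then the conclusions of Theorem~\ref{thm:main} about $\X$ hold with $k$ and $\theta$ evaluated at $\epsilon'=\epsilon/(2\kappa(1+\sqrt2)^d)$.
\end{corollary}
\begin{proof}
By the Crouzeix--Palencia theorem~\cite{CP}, the map $f\mapsto f(A^{(j)})$ on polynomials, viewed as a subspace of $\ell^\infty(K_j)$, has completely bounded norm at most $1+\sqrt2$. Wittstock's theorem~\cite[Ch.~8]{Pau} extends it to a linear map $\Phi_j$ on $\ell^\infty(K_j)$ with the same bound. Completely bounded norms multiply under minimal tensor products~\cite[Ch.~12]{Pau}. So $\Phi=\Phi_1\otimes\cdots\otimes\Phi_d$ satisfies $\|\Phi(p)\|_2\le(1+\sqrt2)^d\sup|p|$ for all $p$ of the form~\eqref{eq:sep}.

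By Runge's theorem there are polynomials $f_l(z)\to1/z$ uniformly on $\Omega$. Then $I-\LL f_l(\LL)=\Phi(1-zf_l(z))\to0$, so $\Phi(f_l(z))\to\LL^{-1}$. If $p$ attains $R_{\epsilon'}$, it follows that $\|\LL^{-1}-\Phi(p)\|_2\le(1+\sqrt2)^d\epsilon'/\delta$. The numerical range of $\LL$ lies in $\Omega$, so $\|\G\|_F\le2\Delta\|\X\|_F$. Thus $\tilde\X=\Phi(p)\G$ satisfies~\eqref{eq:acc}, and it has the form~\eqref{eq:Xtilde} with $R_{\epsilon'}$ terms.
\end{proof}

\section{Compressibility in the CP format for arbitrary spectra}\label{sec:general}
Without convexity, $\Omega$ may surround the origin. In this case we round each variable to a lattice, separate the rounded sum by a discrete Fourier transform, and expand in the rounding error.

\begin{theorem}\label{thm:general}
For any separated sets and $0<\epsilon<1$,
\[
R_\epsilon\le\lceil8d\kappa\rceil^2\,\lceil\log_2(1/\epsilon)\rceil .
\]
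In particular, if $\X$ satisfies~\eqref{eq:sylv} with normal matrices $A^{(j)}$ and $\LL$ is nonsingular with condition number $\kappa$, then $\rank_\epsilon(\X)\le\lceil8d\kappa\rceil^2\lceil\log_2(1/\epsilon)\rceil\rank(\G)$.
\end{theorem}
\begin{proof}
Scale so that $\delta=1$. Let $v_j=v_j(z_j)$ be a Gaussian integer nearest to $3dz_j$, and put
\[
v=\sum_jv_j,\qquad a=\frac{v}{3d},\qquad W=z-a=\sum_j\Bigl(z_j-\frac{v_j}{3d}\Bigr).
\]
Then $|W|\le1/(3\sqrt2)<1/4$ and $3/4\le|a|\le\kappa+1/4$. With $q=\lceil\log_2(1/\epsilon)\rceil$, the function $p=\sum_{l<q}(-W)^la^{-l-1}$ satisfies $|1-zp|\le3^{-q}<\epsilon$.

Let $b=\lceil8d\kappa\rceil$. Since $|v|<4d\kappa$, the value of $v$ is determined by its residue in $\mathbb Z[i]/b\mathbb Z[i]$. Each $a^{-l-1}$, extended by zero to the residues that do not occur, is therefore a linear combination of the $b^2$ characters $\chi$ of this additive group. Hence
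\[
p=\sum_\chi\chi(v_1)\cdots\chi(v_d)\,p_\chi(W),
\]
where each $p_\chi$ is a polynomial of degree less than $q$. Apply Lemma~\ref{lem:poly} to each $p_\chi$. The last statement is Lemma~\ref{lem:transfer} with $K_j=\Lambda(A^{(j)})$.
\end{proof}

\section{Lower bounds on compressibility}\label{sec:lower}
For separated sets, let $r_\epsilon$ be the largest value of $\rank_\epsilon(\X)$ over all equations~\eqref{eq:sylv} with $\rank(\G)=1$ and normal matrices of any size satisfying $\Lambda(A^{(j)})\subseteq K_j$. By Lemma~\ref{lem:transfer}, $r_\epsilon\le R_\epsilon$. We bound $r_\epsilon$ from below by a maximal volume argument, in the spirit of Fekete points and of~\cite{GT}.

\begin{lemma}\label{lem:fekete}
Let $K_1,\dots,K_d$ be separated, let $S$ be a split, and let $r\ge1$. There are diagonal matrices $A^{(j)}$ of size $r+1$ with $\Lambda(A^{(j)})\subseteq K_j$ such that the solution of~\eqref{eq:sylv}, with $\G$ the tensor of ones, satisfies
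\[
\|\X-\mathcal Y\|_F\ge\frac{Z_r(E_S,F_S)}{\kappa\,(r+1)^{1+d/2}}\,\|\X\|_F\qquad\text{whenever }\rank(\mathcal Y)\le r .
\]
\end{lemma}
\begin{proof}
Write $Z=Z_r(E_S,F_S)$. We may assume $Z>0$, so both sets have more than $r$ points. Choose $\alpha_0,\dots,\alpha_r\in E_S$ and $\beta_0,\dots,\beta_r\in F_S$ to maximize $|\det\Gamma|$, where $\Gamma_{lm}=1/(\alpha_l-\beta_m)$. By Cauchy's determinant formula, $\Gamma$ is invertible and
\[
\frac1{|(\Gamma^{-1})_{ml}|}=\frac{|f(\alpha_l)|}{|f(\beta_m)|\,|\alpha_l-\beta_m|},\qquad f(\zeta)=\frac{\prod_{l'\ne l}(\zeta-\alpha_{l'})}{\prod_{m'\ne m}(\zeta-\beta_{m'})}.
\]
The left-hand side is $|\det\Gamma|$ divided by a minor that involves neither $\alpha_l$ nor $\beta_m$. So $(\alpha_l,\beta_m)$ maximizes the right-hand side over $E_S\times F_S$, and the value is at least $Z/\Delta$. It follows that the smallest singular value of $\Gamma$ is at least $Z/((r+1)\Delta)$.

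Write $\alpha_l=\sum_{j\in S}z_{jl}$ and $-\beta_l=\sum_{j\in S^c}z_{jl}$ with $z_{jl}\in K_j$, and take $A^{(j)}=\operatorname{diag}(z_{j0},\dots,z_{jr})$. The entries of $\X$ with index $l$ in all modes of $S$ and index $m$ in all other modes form the matrix $\Gamma$. The same entries of $\mathcal Y$ form a matrix of rank at most $r$. Thus $\|\X-\mathcal Y\|_F\ge Z/((r+1)\Delta)$, while $\|\X\|_F\le(r+1)^{d/2}/\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
For separated sets $K_1,\dots,K_d$ there is $\epsilon_0>0$, depending on $d$ and $\kappa$, such that $r_\epsilon\ge\frac12\max_Sk_S$ for $0<\epsilon\le\epsilon_0$. If the sets are also convex, then
\[
\tfrac12k\le r_\epsilon\le Ck,\qquad 0<\epsilon\le\epsilon_0,
\]
with $k$ as in~\eqref{eq:k} and $C$ absolute.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:fekete} with $r=r_\epsilon$ gives $Z_r(E_S,F_S)\le\kappa(r+1)^{1+d/2}\epsilon$. By Theorem~\ref{thm:general}, $r=\mathcal O(d^2\kappa^2\lambda)$. For small $\epsilon$ we therefore have $Z_r\le\sqrt\epsilon$ and $2r\le1/\epsilon$. Then $Z_{2r}\le\epsilon$, so $k_S\le2r$ for every split. In particular $k\le1/\epsilon$ and $\theta\le2$, and Theorem~\ref{thm:main} gives the upper bound.
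\end{proof}

The theorem also shows that the dependence on $\kappa$ and $\epsilon$ in Theorem~\ref{thm:general} cannot be improved. For an integer $b\ge1$, take
\[
K_1=\bigcup_{l=0}^{b-1}\bigl(2l+1+i[0,b]\bigr),\qquad K_2=-\bigcup_{l=0}^{b-1}\bigl(2l+i[0,b]\bigr),\qquad K_j=\{0\}\quad(j>2).
\]
Here $\delta=1$ and $b\le\kappa\le3b$. Each horizontal line at a height in $[0,b]$ contains $b$ disjoint unit segments that join $E_{\{1\}}$ to $F_{\{1\}}$. The argument following~\eqref{eq:area} gives $b^2\lambda\le2\pi k_{\{1\}}$. Hence $r_\epsilon\ge\kappa^2\log(1/\epsilon)/(36\pi)$ for all sufficiently small $\epsilon$.

\section{Worked examples}\label{sec:examples}
Theorem~\ref{thm:geom} can be applied without computing any Zolotarev number. We illustrate this for (1) a convection--diffusion equation and (2) a damped Helmholtz equation. In both, $0<\epsilon\le1/2$ and $\G$ is the discretized right-hand side.

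\subsection{A convection--diffusion equation}\label{sec:cd}
Consider $u-\eta\nabla^2u+\beta\cdot\nabla u=f$ on $[0,2\pi]^d$ with periodic boundary conditions, where $\eta>0$ and $\beta\in\mathbb R^d$. Order the coordinates so that $|\beta_1|$ is largest. Keep the Fourier modes $|l|\le n$ in each direction, where $\eta n^2\ge1$. Then $A^{(j)}$ is diagonal with entries $1/d+\eta l^2+i\beta_jl$. We take $K_j=1/d+H_j$, where $H_j$ is the convex hull of the arc $\{\eta t^2+i\beta_jt:-n\le t\le n\}$.

On $H_j$ we have $|\im w_j|\le|\beta_j|\sqrt{\re w_j/\eta}$. Since $\min(P,Q)\le\sum_{j\ge2}|\im w_j|$, Cauchy--Schwarz gives
\[
c(s)\le\omega\sqrt s,\qquad \omega=\sqrt{(\beta_2^2+\cdots+\beta_d^2)/\eta}.
\]
Also $D\le(1+\omega)d\eta n^2$. Theorem~\ref{thm:geom} and Lemma~\ref{lem:transfer} yield
\begin{equation}\label{eq:cd}
\rank_\epsilon(\X)\le C\bigl(\omega+\log(d\eta n^2)\bigr)\log\Bigl(\frac{2+\omega}{\epsilon}\Bigr)\rank(\G).
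\end{equation}
The bound does not involve $\beta_1$. Convection along a coordinate axis can be arbitrarily strong without affecting it.

A single exponential sum has no such property. Suppose that $p(z)=\sum_{l=1}^Ra_le^{-t_lz}$, with complex $a_l$ and $t_l$, satisfies $|1-zp(z)|\le\epsilon$ on $\Omega$. Then $p(z_1+z_2)$ has separation rank at most $R$ on $(\Omega/2)\times(\Omega/2)$. The horizontal distance between $\Omega$ and $-\Omega$ is at most $4$ at all heights $|y|\le|\beta_1|/\sqrt\eta$. By Lemma~\ref{lem:zol}(b) and Theorem~\ref{thm:lower} with $d=2$,
\[
R\ge\frac{|\beta_1|}{8\pi\sqrt\eta}\log(1/\epsilon)
\]
for all sufficiently small $\epsilon$. As $|\beta_1|$ grows, this exceeds the number of terms behind~\eqref{eq:cd} by an arbitrarily large factor.

\subsection{A damped Helmholtz equation}
Consider $-\nabla^2u-\mu^2(1+i\alpha)u=f$ on $[-1,1]^d$ with zero Dirichlet conditions and $0<\alpha\le1$. Use second-order finite differences with spacing $2/n$, where $n\ge\mu>0$. The coefficient matrices are normal, with spectra in
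\[
K_j=[0,n^2]-\mu^2(1+i\alpha)/d .
\]
We can take $z_j^*=-i\alpha\mu^2/d$. Each $H_j$ is then a segment of the imaginary axis whose lower endpoint is $-i/(d\alpha)$. So $Q\le1/\alpha$, and hence $c(s)\le1/\alpha$ for all $s$. Since $D\le dn^2/(\alpha\mu^2)$, we obtain
\[
\rank_\epsilon(\X)\le C\Bigl(\frac1\alpha+\log\frac{dn}{\mu}\Bigr)\log\Bigl(\frac{2}{\alpha\epsilon}\Bigr)\rank(\G).
\]
For fixed damping and a fixed number of grid points per wavelength, this bound does not grow with the wavenumber $\mu$.

\end{document}
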